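# A $(2,4b(v))$-Approximation for Directed Weighted-Degree Constrained Networks, and a Matching Integrality Gap

Claude

*Autonomous unpublished manuscript*

Key-words: Directed network design; Weighted outdegree bounds; Intersecting supermodular functions; Iterative rounding; Integrality gap.

**Abstract**

We seek a cheapest subgraph of a directed graph that covers an intersecting supermodular set-function $f$, such that the edges leaving each bounded node $v$ have total weight at most $b(v)$. Nutov obtained cost $2\cdot\mathsf{opt}$ with weighted degrees $7b(v)$, improved to $5b(v)$ for $0,1$-valued $f$, and cost $3\cdot\mathsf{opt}$ with weighted degrees $6b(v)$. We obtain cost $2\cdot\mathsf{opt}$ with weighted degrees $4b(v)$ for every intersecting supermodular $f$. For $0<\varepsilon<1$ we also obtain cost $(1+\varepsilon)\cdot\mathsf{opt}$, with weighted degrees $(3+1/\varepsilon)b(v)$ for $0,1$-valued $f$ and $(4+1/\varepsilon)b(v)$ in general. At their respective cost ratios, the factors $4$ and $3+1/\varepsilon$ are best possible relative to the natural LP-relaxation, already for arborescences.

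## 1 Introduction

### 1.1 Problem definition

Graphs are directed and loopless, and may have parallel edges. For an edge set $F$ and a node set $S$, let $\delta_F(S)$ consist of the edges of $F$ leaving $S$, and $\delta^{in}_F(S)$ of those entering $S$. We write $x(F)=\sum_{e\in F}x_e$, and $\chi(F)$ is the characteristic vector of $F$.

**Definition 1.1** *An integer-valued set-function $f$ on $V$ is* intersecting supermodular *if $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\ne\emptyset$. An edge set $F$ is* $f$-connected *if $|\delta^{in}_F(S)|\ge f(S)$ for every $S\subseteq V$.*

We study the following problem from [9].

> **Directed Weighted Degree Constrained Network (DWDCN)**
>
> *Instance:* A graph $G=(V,E)$, edge costs $c\ge0$, edge weights $w\ge0$, a set-function $f$ on $V$, and bounds $b(v)\ge 0$ on the nodes of a set $B\subseteq V$.
>
> *Objective:* Minimize $c(F)$ over the $f$-connected sets $F\subseteq E$ with $w(\delta_F(v))\le b(v)$ for all $v\in B$.

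Throughout, $f$ is intersecting supermodular, is given by an evaluation oracle, and has $f(\emptyset)=f(V)=0$. All numerical data and parameters are rational. If $f(S)=k$ for the non-empty sets avoiding a root $r$, and $f(S)=0$ otherwise, then $F$ must contain $k$ edge-disjoint paths from $r$ to each other node. The case $k=1$ is the *arborescence* problem.

We call $w(\delta_F(v))$ the *weighted degree* of $v$. On a feasible instance, an *$(\alpha,\rho(b(v)))$-approximation algorithm* returns in polynomial time an $f$-connected set of cost at most $\alpha\cdot\mathsf{opt}$ in which each $v\in B$ has weighted degree at most $\rho(b(v))$.

### 1.2 Our results

Let $\tau^*$ be the minimum of $c\cdot x$ over the polytope $P(f,b)$ given by

$$
\begin{array}{rcll}
x(\delta^{in}_E(S))&\ge& f(S)&\text{for all }\emptyset\ne S\subseteq V\\
\sum_{e\in\delta_E(v)}w_ex_e&\le& b(v)&\text{for all }v\in B\\
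0\ \le\ x_e&\le&1&\text{for all }e\in E .
\end{array}
$$

Let $w_{\max}(v)$ be the largest weight of an edge leaving $v$, or $0$ if there is none. With each cost ratio $\alpha>1$ we associate $\lambda=\alpha/(\alpha-1)$, so that $1/\alpha+1/\lambda=1$.

**Theorem 1.1** *Let $f$ be intersecting supermodular, let $\alpha>1$, and let*

$$
\mu=\begin{cases}
2&\text{if }\alpha=2,\text{ or if }\alpha<2\text{ and }f\text{ is }0,1\text{-valued},\\
3&\text{in the other cases with }\alpha<2,\\
4&\text{if }\alpha>2 .
\end{cases}
$$

*If $P(f,b)\neq\emptyset$, then one can compute in polynomial time an $f$-connected set $F$ with*

$$c(F)\le\alpha\tau^*\qquad\text{and}\qquad w(\delta_F(v))\le\lambda b(v)+\mu\, w_{\max}(v)\quad\text{for all }v\in B.$$

*For unit weights, $|\delta_F(v)|\le\lceil\lambda b(v)\rceil+\mu-1$ for all $v\in B$.*

No feasible solution uses an edge whose weight exceeds the bound of its tail. Deleting these edges before solving the LP gives $w_{\max}(v)\le b(v)$, and hence the following.

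**Corollary 1.2** *DWDCN with intersecting supermodular $f$ has a $(2,4b(v))$-approximation algorithm. For $0<\varepsilon<1$ it has a $(1+\varepsilon,(4+1/\varepsilon)b(v))$-approximation algorithm, and a $(1+\varepsilon,(3+1/\varepsilon)b(v))$-approximation algorithm if $f$ is also $0,1$-valued.*

The next theorem shows that Theorem 1.1 is tight whenever $\mu=2$, for every ratio between $b(v)$ and $w_{\max}(v)$.

**Theorem 1.3** *Let $\alpha>1$.*

*(i) For any $b_0,\eta>0$ there is a feasible arborescence instance with $b(v)=b_0$ and $w_{\max}(v)=1$ for all $v\in B$, in which every $f$-connected set of cost at most $\alpha\tau^*$ gives some $v\in B$ weighted degree greater than $\lambda b_0+2-\eta$.*

*(ii) For any integer $b_0\ge1$ there is a feasible arborescence instance with unit weights and $b(v)=b_0$ for all $v\in B$, in which every such set gives some $v\in B$ degree at least $\lceil\lambda b_0\rceil+1$.*

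| type of $f$ | cost ratio | factor in [9] | our factor | LP lower bound |
|---|---|---|---|---|
| any | $2$ | $7$ ($6$ at cost ratio $3$) | $4$ | $4$ |
| $0,1$ | $2$ | $5$ | $4$ | $4$ |
| $0,1$ | $1+\varepsilon<2$ | none | $3+1/\varepsilon$ | $3+1/\varepsilon$ |
| any | $1+\varepsilon<2$ | none | $4+1/\varepsilon$ | $3+1/\varepsilon$ |

Table 1: Factors multiplying $b(v)$, for intersecting supermodular $f$ and arbitrary weights. The last column is Theorem 1.3(i) with $b_0=1$ and $\eta\to0$.

Theorem 1.3 concerns guarantees relative to $\tau^*$ and is not a hardness result. We do not determine the best value of $\mu$ in the other two cases of Theorem 1.1. It lies in $[2,3]$ for $\alpha<2$ and arbitrary $f$, and in $[2,4]$ for $\alpha>2$.

### 1.3 Previous and related work

Iterative rounding is due to Jain [6]. Lau, Naor, Salavatipour, and Singh [7] and Singh and Lau [10] extended it to degree bounds. Weighted degrees were studied by Fukunaga and Nagamochi [4] in undirected graphs and by Nutov [9] in directed graphs. We know of no earlier improvement of the ratios of [9] for arbitrary weights.

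More is known for unit weights. For $\alpha\ge2$, Bansal, Khandekar, and Nagarajan [1] obtained the ratio $(\alpha,\lceil\lambda b(v)\rceil+4)$. They also showed that the trade-off between $\alpha$ and $\lambda$ is inherent in the LP. Fukunaga, Nutov, and Ravi [5, Theorem 2.1] obtained $(2,2b(v)+1)$. So the unit weight case of Theorem 1.1 with $\alpha=2$ is theirs, and Theorem 1.3(ii) shows that their additive term cannot be lowered relative to the LP.

Our proofs use several earlier ideas.

- The complementary thresholds $1/\alpha$ and $1/\lambda$, and fractional tokens, come from [1].
- Comparing the number of leaves of a laminar family with the number of bounded nodes appears in [5]. Our count for $\alpha=2$ is a weighted counterpart of their extreme point theorem.
- The black and white sets of Section 4.2 follow [9].
- Our rule for dropping a bound adapts the one used for generalized assignment, see [8].
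- For $0,1$-valued $f$ we interleave LP rounding with a step of Frank's algorithm for covering intersecting families [3], written in local ratio form [2]. This combination keeps $\mu=2$ when $\alpha<2$.
- The recursion in Section 5.2 follows the idea of the gap instance of [1]. The extra term $2w_{\max}(v)$ comes from the gadget of Section 5.1.

## 2 Proof of Theorem 1.1

During the algorithm, only some edges count towards the degree bounds. A *residual instance* is a tuple $(E,K,f,b,c)$, where $K\subseteq E$ is a set of *charged* edges, all with tails in $B$. The edges of $U=E\setminus K$ are *free*, and $T$ is the set of tails of the charged edges. The polytope $P(f,b,K)$ is obtained from $P(f,b)$ by replacing the degree constraints with

$$\sum_{e\in\delta_K(v)}w_ex_e\le b(v)\quad\text{for all }v\in B .$$

To *buy* an edge is to remove it from $E$ and decrease $f$ by $1$ on every set that it enters. The function $f$ may become negative, but it remains intersecting supermodular, since indegree functions are submodular.

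We speak of the *$0,1$ case* when the input function is $0,1$-valued. Every residual function then satisfies $f\le1$. In this case a *core* is an inclusion-minimal set $C$ with $f(C)=1$.

**Definition 2.1** *A residual instance is* $\mu$-sparse *if every vertex $x$ of $P(f,b,K)$ satisfies at least one of the following.*

1. *$x_e=0$ for some $e\in E$.*
2. *$x_e\ge1/\lambda$ for some $e\in K$.*
3. *$x_e\ge1/\alpha$ for some $e\in U$.*
4. *We are in the $0,1$ case, and $x(\delta^{in}_U(C))\ge1/\alpha$ for some core $C$.*
5. *$\sum_{e\in\delta_K(v)}(1-\lambda x_e)<\mu$ for some $v\in T$.*

Theorem 1.1 is a consequence of the next two statements.

**Theorem 2.1** *Let $\mu$ be a positive integer and let $P(f,b)\ne\emptyset$. If every residual instance with $E\ne\emptyset$ is $\mu$-sparse, then a set $F$ with the guarantees of Theorem 1.1 can be computed in polynomial time.*

**Theorem 2.2** *For $\mu$ as in Theorem 1.1, every residual instance with $E\neq\emptyset$ is $\mu$-sparse.*

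## 3 The Algorithm (Proof of Theorem 2.1)

The algorithm is recursive. In the first call, $K$ consists of all edges with tail in $B$.

> **Algorithm Round$(E,K,f,b,c)$**
>
> If $E=\emptyset$, return $\emptyset$. Otherwise find a vertex $x$ of $P(f,b,K)$ minimizing $c\cdot x$. Take the first condition of Definition 2.1 that holds, and apply the rule with the same number.
>
> 1. Delete $e$.
> 2. Make $e$ free, and decrease the bound of its tail by $w_e/\lambda$.
> 3. Buy $e$.
> 4. Let $e$ be a cheapest edge of $\delta^{in}_U(C)$ and let $\gamma=c_e$. Subtract $\gamma$ from the cost of every edge of $\delta^{in}_U(C)$, and buy $e$.
> 5. Make all edges of $\delta_K(v)$ free.
>
> Recurse on the resulting instance, and add the bought edge, if any, to the set returned. Return an inclusion-minimal $f$-connected subset $F$ of the result, where $f$ is the function this call received.

**Lemma 3.1** *In the $0,1$ case, at most one edge of an inclusion-minimal $f$-connected set $F$ enters a given core $C$.*

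**Proof:** Since $f\le1$, the intersection and union of two intersecting sets of value $1$ also have value $1$. In particular, a set of value $1$ that meets $C$ contains $C$.

Suppose that distinct edges $e_1,e_2\in F$ enter $C$. By minimality there are sets $X_1,X_2$ of value $1$ with $\delta^{in}_F(X_i)=\{e_i\}$. Both contain $C$, so $f(X_1\cup X_2)=1$. An edge of $F$ entering $X_1\cup X_2$ must be $e_1$ or $e_2$, say $e_1$. Its tail is outside $X_2$ and its head is in $C\subseteq X_2$. Thus $e_1$ enters $X_2$, a contradiction. $\square$

**Lemma 3.2** *If $P(f,b,K)\ne\emptyset$, then Round returns an $f$-connected set $F$ of cost at most $\alpha\min\{c\cdot x:x\in P(f,b,K)\}$ such that*

$$w(F\cap\delta_K(v))\le\lambda b(v)+\mu\,w_{\max}(v)\quad\text{for all }v\in B.\tag{1}$$

*Here $w_{\max}$ refers to the input graph, and (1) is strict if $w_{\max}(v)>0$.*

**Proof:** We use induction on $|E|+|K|$, which every rule decreases. If $E=\emptyset$, then non-emptiness of the polytope means $f\le0$ and $b\ge0$, and the lemma holds.

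Let $E\neq\emptyset$. Each rule keeps the costs non-negative, and the restriction of $x$ to the remaining edges lies in the new polytope. For Rule 2 this is because $w_ex_e\ge w_e/\lambda$, and for Rules 3 and 4 because $x_e\le1$. So induction applies, and $F$ is $f$-connected.

*Cost.* For Rules 1, 2 and 5 the bound is inherited. Rule 3 adds $c_e\le\alpha c_ex_e$. For Rule 4, let $c'$ be the new costs. As $c'_e=0$, induction gives $c'(F)\le\alpha\,c'\cdot x$. By Lemma 3.1,

$$c(F)\le c'(F)+\gamma\le\alpha\,c'\cdot x+\alpha\gamma\,x(\delta^{in}_U(C))=\alpha\,c\cdot x .$$

*Degrees.* Inequality (1) is inherited, except at the node $v$ affected by Rule 2 or Rule 5. For Rule 2, add $w_e$ to both sides of the inequality for the new instance. When Rule 5 is applied, Condition 2 fails, so $1-\lambda x_e>0$ on $K$. Hence

$$w(\delta_K(v))=\lambda\sum_{e\in\delta_K(v)}w_ex_e+\sum_{e\in\delta_K(v)}w_e(1-\lambda x_e)\le\lambda b(v)+\mu\,w_{\max}(v),$$

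strictly if $w_{\max}(v)>0$. $\square$

For the first call, Lemma 3.2 gives the bounds of Theorem 1.1. The unit weight bound follows because the degree is an integer smaller than $\lambda b(v)+\mu$.

The recursion has depth at most $2|E|$, and all numbers keep polynomial size. To separate the cut constraints, minimize for each node $u$ the submodular function $x(\delta^{in}_E(S))-f(S)$ over the sets $S\ni u$. So we can find an optimal vertex, and test $f$-connectivity, in polynomial time. In the $0,1$ case, submodular minimization also finds the smallest set of value $1$ containing $u$, if one exists. The cores are the minimal sets among these. This proves Theorem 2.1.

## 4 Sparseness of Residual Instances (Proof of Theorem 2.2)

Let $E\ne\emptyset$, and let $x$ be a vertex for which Conditions 1–4 fail. In particular,

$$0<x_e<1/\lambda\quad\text{for }e\in K,\qquad 0<x_e<1/\alpha\quad\text{for }e\in U.\tag{2}$$

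We will prove that $T\neq\emptyset$ and

$$|K|-\lambda x(K)<\mu|T|.\tag{3}$$

Condition 5 then follows by averaging over $T$.

A non-empty set $S$ is *tight* if $x(\delta^{in}_E(S))=f(S)$. The next lemma is standard, see [6, 7, 9].

**Lemma 4.1** *There is a laminar family $\mathcal L$ of tight sets such that the vectors $\chi(\delta^{in}_E(S))$, $S\in\mathcal L$, are linearly independent and*

$$|K|+|U|\le|\mathcal L|+|T|.\tag{4}$$

**Proof:** Let $X,Y$ be intersecting tight sets. By supermodularity, $X\cap Y$ and $X\cup Y$ are tight, and since $x>0$ no edge joins $X\setminus Y$ and $Y\setminus X$. So the vectors of $X$ and $Y$ have the same sum as those of $X\cap Y$ and $X\cup Y$.

Say that two sets *overlap* if they intersect and neither contains the other. Take a maximal laminar family of tight sets. Suppose that the vector of some tight set $X$ is outside its span, and choose $X$ to overlap as few members as possible. By maximality, $X$ overlaps a member $Y$. Both $X\cap Y$ and $X\cup Y$ overlap fewer members than $X$, so their vectors are in the span. Then so is the vector of $X$, a contradiction.

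Let $\mathcal L$ be a subfamily giving a basis of this span. No constraint $0\le x_e\le1$ is tight, and at most $|T|$ degree constraints have a non-zero row. As $x$ is a vertex, (4) follows. $\square$

Note that $f(S)\ge1$ for $S\in\mathcal L$. We view $\mathcal L\cup T$ as a forest. The parent of a set is the smallest member of $\mathcal L$ properly containing it, and the parent of $v\in T$ is the smallest member containing $v$, when these exist. For $S\in\mathcal L$, define:

- $O_S$, the edges that enter $S$ and enter no child of $S$ in $\mathcal L$;
- $I_S$, the edges that enter a child of $S$ in $\mathcal L$ and do not enter $S$.

Put $d_S=|O_S|+|I_S|$. With $R$ ranging over the children of $S$ in $\mathcal L$, let

$$a_S=\chi(O_S)-\chi(I_S)=\chi(\delta^{in}_E(S))-\sum_R\chi(\delta^{in}_E(R)),$$

$$m_S=x(O_S)-x(I_S)=f(S)-\sum_Rf(R).$$

The vectors $a_S$ are linearly independent, and each $m_S$ is an integer. Call $S$ *exposed* if $I_S\cap K\ne\emptyset$.

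**Lemma 4.2**

*(a) Each edge lies in at most one $O_S$ and at most one $I_S$. An edge entering $R\in\mathcal L$ lies in $O_S$ for some $S\subseteq R$.*

*(b) $d_S\ge2$ for all $S\in\mathcal L$.*

*(c) An exposed set has at least two children in $\mathcal L\cup T$.*

*(d) $T\ne\emptyset$.*

**Proof:** (a) If $e\in O_S$, then $S$ is the smallest member containing the head of $e$. If $e\in I_S$, then $S$ is the smallest member containing both ends. If $e$ enters $R$, then it enters the smallest member containing its head, and no child of that member.

(b) This holds because $a_S\ne0$, $m_S$ is an integer, and $0<x<1$.

(c) Let $e\in I_S\cap K$ enter the child $R$. Its tail belongs to $T\cap(S\setminus R)$, so it is another child of $S$ or lies in one.

(d) If $T=\emptyset$, then $1\le|E|\le|\mathcal L|$. An edge entering a maximal member of $\mathcal L$ lies in no $I_S$. So (a) and (b) give $2|\mathcal L|\le\sum_Sd_S<2|E|$, a contradiction. $\square$

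### 4.1 The tight cases: $\mu=2$

Here $\alpha=2$, or $\alpha<2$ and we are in the $0,1$ case. In both cases $\lambda\ge\alpha$. Give each $S\in\mathcal L$

$$t_S=\lambda x(O_S\cap K)+\alpha x(O_S\cap U)+\sum_{e\in I_S\cap U}(1-\alpha x_e)$$

tokens. By (2), each edge appearing here contributes a positive amount. By Lemma 4.2(a),

$$\sum_{S\in\mathcal L}t_S\le\lambda x(K)+|U|.\tag{5}$$

**Claim 4.3** *If $S\in\mathcal L$ has exactly one child in $\mathcal L\cup T$, then $t_S\ge1$.*

**Proof:** By Lemma 4.2(c), $I_S\subseteq U$. Hence $t_S\ge\alpha m_S+|I_S|$, with equality if $\alpha=\lambda=2$. For $\alpha=2$, therefore, $t_S$ is a positive integer.

In the $0,1$ case, all members of $\mathcal L$ have value $1$. If the child is in $T$, then $m_S=1$ and $t_S\ge\alpha$. If it is in $\mathcal L$, then $m_S=0$. This forces $I_S\ne\emptyset$, so $t_S\ge1$. $\square$

**Claim 4.4** *If $S\in\mathcal L$ has no child in $\mathcal L\cup T$, then $t_S\ge2$.*

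**Proof:** We have $I_S=\emptyset$, $O_S=\delta^{in}_E(S)$, and $S\cap T=\emptyset$. If $\alpha=2$, then $t_S=2f(S)\ge2$.

In the $0,1$ case, $S$ contains a core $C$. Since Condition 4 fails, $x(\delta^{in}_K(C))>1-1/\alpha=1/\lambda$. Charged edges have their tails outside $S$, so $\delta^{in}_K(C)\subseteq O_S$. Using $x(O_S)=1$, we get

$$t_S=\alpha+(\lambda-\alpha)\,x(O_S\cap K)\ge\alpha+\frac{\lambda-\alpha}{\lambda}=2.\qquad\square$$

Let $\ell$ members of $\mathcal L$ have no child, and let $p$ members have at least two. The forest has $\ell+|T|$ leaves, so $p\le\ell+|T|-1$. By (5), the two claims, and (4),

$$\lambda x(K)+|U|\ \ge\ |\mathcal L|+\ell-p\ \ge\ |\mathcal L|-|T|+1\ \ge\ |K|+|U|-2|T|+1 .$$

This proves (3) for $\mu=2$.

### 4.2 The remaining cases: $\mu=3$ and $\mu=4$

Color black the nodes of $T$ and the members of $\mathcal L$ that meet $T$. Color the other members white. Every exposed set is black.

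A *junction* is a set with at least two black children. The black elements form a forest whose leaves are the nodes of $T$, so there are at most $|T|-1$ junctions. If an exposed set $S$ is not a junction, then every edge of $I_S\cap K$ enters a white child of $S$, by the proof of Lemma 4.2(c).

For a white set $W$, define the non-negative integer

$$s(W)=\sum_{S\in\mathcal L,\ S\subseteq W}(d_S-2).$$

**Lemma 4.5** *If $W$ is white and $s(W)=0$, then $\delta^{in}_K(W)$ can be partitioned into pairs $\{e,e'\}$ such that $x_e+x_{e'}=1$ and $\chi(\{e,e'\})$ is a sum of vectors $a_S$ with $S\subseteq W$.*

**Proof:** Every member $S\subseteq W$ has $d_S=2$. Call the two edges of $O_S\cup I_S$ *adjacent*. By Lemma 4.2(a), each edge is adjacent to at most two others, and an edge entering $W$ is adjacent to exactly one.

Let $e=e_1\in\delta^{in}_K(W)$, with $e_1\in O_{S_1}$ and $S_1\subseteq W$. Given $e_i\in O_{S_i}$, let $e_{i+1}$ be the other edge of $O_{S_i}\cup I_{S_i}$. If $e_{i+1}\in I_{S_i}$, then $e_{i+1}\in O_{S_{i+1}}$ for some $S_{i+1}\subsetneq S_i$, and we continue. We eventually reach $j$ with $O_{S_j}=\{e_j,e'\}$, where $e'\neq e$.

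Now $a_{S_1}+\dots+a_{S_j}=\chi(\{e,e'\})$. So $x_e+x_{e'}$ is an integer, and it must be $1$. By (2), $x_{e'}>1-1/\lambda=1/\alpha$, and thus $e'\in K$. As $W$ is white, $e'$ enters $W$. Hence $e$ and $e'$ are the two ends of a path component of the adjacency relation, and distinct pairs are disjoint. $\square$

For an exposed set $S$, with $W$ ranging over its white children, let

$$g_S=|O_S|+|I_S\cap U|+\sum_Ws(W).$$

The white children of exposed sets are maximal white members, so they are pairwise disjoint. A set that is not exposed has $|O_S|+|I_S\cap U|=d_S\ge2$. Therefore

$$|K|+2|U|\ \ge\ \sum_{S\in\mathcal L}\big(|O_S|+|I_S\cap U|\big)\ \ge\ 2|\mathcal L|+\sum_{S\text{ exposed}}(g_S-2).$$

Together with (4), this gives

$$|K|\le2|T|+\sum_{S\text{ exposed}}(2-g_S).\tag{6}$$

**Claim 4.6** *If $\alpha<2$, then $|K|-x(K)\le3|T|-1$.*

**Proof:** Let $S$ be exposed. If $O_S=I_S\cap U=\emptyset$, then $x(I_S\cap K)=-m_S$ is a positive integer. So in all cases

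$$|O_S|+|I_S\cap U|+x(I_S\cap K)\ge1.$$

If $S$ is not a junction, a charged edge enters a white child $W$ of $S$. Charged edges have values below $1/\lambda<1/2$, so Lemma 4.5 forces $s(W)\ge1$. Thus $2-g_S\le x(I_S\cap K)+1$ for a junction, and $2-g_S\le x(I_S\cap K)$ otherwise. The sets $I_S$ are disjoint, so the claim follows from (6). $\square$

**Claim 4.7** *For every $\alpha>1$, $|K|-x(K)\le4|T|-2$.*

**Proof:** Junctions contribute at most $2(|T|-1)$ to the sum in (6). So it suffices to prove, for every other exposed set $S$, that

$$g_S+\sum_Wx(\delta^{in}_K(W))\ge2,\tag{7}$$

where $W$ ranges over the white children of $S$.

By Lemma 4.5, each white child $W$ entered by a charged edge has $s(W)+x(\delta^{in}_K(W))\ge1$. There is at least one such child. Hence (7) holds if there are two, or if $|O_S|+|I_S\cap U|\ge1$.

Otherwise $O_S=\emptyset$ and $I_S\subseteq\delta^{in}_K(W)$ for a single white child $W$. Then $x(\delta^{in}_K(W))\ge x(I_S)=-m_S\ge1$, which gives (7) if $s(W)\ge1$.

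If $s(W)=0$, split $\delta^{in}_K(W)$ into pairs by Lemma 4.5. A single pair would equal $I_S$, since $d_S\ge2$. Then $-a_S$ would be a sum of vectors $a_R$ with $R\subseteq W$, contradicting linear independence. So there are at least two pairs, and $x(\delta^{in}_K(W))\ge2$. $\square$

As $\lambda>1$, Claims 4.6 and 4.7 give (3) for $\mu=3$ and $\mu=4$. This proves Theorem 2.2, and with it Theorem 1.1.

## 5 The Integrality Gap (Proof of Theorem 1.3)

We first build a gadget in which some node must use two edges of very small LP value. We then combine gadgets so that, in any cheap solution, one such node also uses many edges of value just above $1/\lambda$.

### 5.1 Forcing two edges

Fix $q\ge2$ and let $N=q^q$. Number the strings of length $q$ over $\{1,\dots,q\}$ from $1$ to $N$ lexicographically. For a non-empty string $\sigma$ of length at most $q$, the strings with prefix $\sigma$ form an interval $\{i_\sigma+1,\dots,j_\sigma\}$. Let $\sigma^-$ be $\sigma$ without its last symbol.

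The *gadget* has nodes $p_0,\dots,p_N$, nodes $u_\sigma$ for $1\le|\sigma|\le q$, and nodes $z_\sigma$ for $0\le|\sigma|<q$. Its edges are:

- *plain* edges $p_j\to p_{j-1}$ for $2\le j\le N$, and $p_{i_\sigma}\to u_\sigma$ for each $u_\sigma$;
- two *heavy* edges $u_\sigma\to p_{j_\sigma}$ and $u_\sigma\to z_{\sigma^-}$ for each $u_\sigma$.

**Lemma 5.1**

*(i) If plain edges have value $1$ and heavy edges have value $1/q$, then total value at least $1$ enters every non-empty node set $S$ of the gadget with $p_0\notin S$.*

*(ii) An edge set in which all gadget nodes are reachable from $p_0$ contains both heavy edges of some $u_\sigma$.*

**Proof:** (i) We may assume that no plain edge enters $S$. If $S$ contains no $p$-node, then it contains only $z$-nodes, and $q$ heavy edges enter it. Otherwise its $p$-nodes are $p_j,\dots,p_N$ for some $j\ge1$. Each of the $q$ non-empty prefixes $\sigma$ of string $j$ has $i_\sigma<j\le j_\sigma$. So the path $p_{i_\sigma}\to u_\sigma\to p_{j_\sigma}$ enters $S$, and it does so by its heavy edge.

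(ii) Let $\sigma_0$ be the empty string. For $k=1,\dots,q$, some chosen edge $u_{\sigma_k}\to z_{\sigma_{k-1}}$ enters $z_{\sigma_{k-1}}$, and this defines an extension $\sigma_k$ of $\sigma_{k-1}$. Let $j$ be the number of $\sigma_q$, and consider the set

$$\{p_j,\dots,p_N\}\cup\{u_\sigma:i_\sigma\ge j\}.$$

The only edges entering it are $u_\sigma\to p_{j_\sigma}$ with $i_\sigma<j\le j_\sigma$, that is, with $\sigma\in\{\sigma_1,\dots,\sigma_q\}$. One of them is chosen, and its tail uses both heavy edges. $\square$

### 5.2 The recursive construction

Fix an integer $M\ge1$, and let $\Delta$ be $M$ times the number of nodes $u_\sigma$ in the gadget. We define *blocks*, each with an *entry* and an *exit*.

A block of height $0$ is a single *paid* edge from its entry to its exit. A block of height $h\ge1$ consists of a gadget and a sequence of $\Delta$ disjoint *sub-blocks* of height $h-1$, joined as follows.

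- Its entry is the entry of the first sub-block, and its exit is the node $p_0$ of its gadget.
- A plain edge goes from the exit of each sub-block to the entry of the next, and from the exit of the last sub-block to $p_0$.
- The sub-blocks are divided among the nodes $u_\sigma$ of the gadget, $M$ to each. Each $u_\sigma$ has a *light* edge to the exit of each of its sub-blocks.

The graph $G$ is a block of height $D$, together with a root $r$ and plain edges from $r$ to the entry and exit of that block. Let $B$ consist of all copies of the nodes $u_\sigma$. Each has two heavy and $M$ light edges leaving it. The $\Delta^D$ paid edges cost $1$ each, and all other edges cost $0$.

Fix $\beta$ with $1/\lambda<\beta<1$. Let $x$ be $1$ on plain edges, $1/q$ on heavy edges, $\beta$ on light edges, and $1-\beta$ on paid edges.

**Lemma 5.2** *Every non-empty set $S$ with $r\notin S$ has $x(\delta^{in}_E(S))\ge1$.*

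**Proof:** Suppose that plain and heavy edges contribute less than $1$. Then no plain edge enters $S$, and by Lemma 5.1(i) each gadget that meets $S$ has its node $p_0$ in $S$. So $S$ contains an entry or an exit. All entries and exits lie on one path from $r$ made of plain and paid edges. Hence a paid edge enters $S$, and in particular $S$ contains an exit.

Take a highest block whose exit is in $S$. Its height is less than $D$, as no plain edge enters $S$. The gadget of its parent block has $p_0\notin S$, so this gadget is disjoint from $S$. Thus a light edge enters $S$. The paid edge and the light edge have total value $1$. $\square$

**Lemma 5.3** *Let $D$ be large enough. If all nodes are reachable from $r$ in $F$ and $c(F)\le\alpha\,c\cdot x$, then $F$ contains all $M+2$ edges leaving some $v\in B$.*

**Proof:** We first note that a simple path from the entry to the exit inside a block uses all paid edges of that block. This is clear at height $0$. At positive height, the path meets the block's gadget only at its last node $p_0$, so it avoids the light edges of that gadget. It therefore crosses every sub-block from entry to exit, and induction applies.

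Suppose that $F$ omits an edge leaving each $v\in B$. A gadget can be entered only at $p_0$. By Lemma 5.1(ii), each gadget has a node with both heavy edges in $F$, and this node omits a light edge. So every block of positive height has a sub-block whose incoming light edge is not in $F$.

In $F$, such a sub-block can be entered only at its entry. Its exit is reachable from $r$, so $F$ contains all of its paid edges. By induction, $F$ omits at most $(\Delta-1)^h$ paid edges of a block of height $h$. Hence

$$c(F)\ge\big(1-(1-1/\Delta)^D\big)\Delta^D .$$

On the other hand, $\alpha\,c\cdot x=\alpha(1-\beta)\Delta^D$ and $\alpha(1-\beta)<1$. This is a contradiction for large $D$. $\square$

It remains to choose the weights. In both parts of Theorem 1.3, every edge that is not light has weight $1$, and $b(v)=b_0$ on $B$.

For (i), choose $\beta$ close to $1/\lambda$ and $q$ large, so that $2/q<b_0$ and $(b_0-2/q)/\beta>\lambda b_0-\eta$. Take $M\ge b_0/\beta$, and give each light edge weight

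$$\omega=\frac{b_0-2/q}{\beta M}\le1 .$$

Each $v\in B$ has fractional weighted degree $2/q+\beta M\omega=b_0$. So $x\in P(f,b)$ and $\tau^*\le c\cdot x$. The node given by Lemma 5.3 has weighted degree $2+M\omega>\lambda b_0+2-\eta$.

For (ii), give light edges weight $1$ and let $M=\lceil\lambda b_0\rceil-1\ge1$. Since $M/\lambda<b_0$, we can choose $\beta$ and $q$ with $\beta M+2/q\le b_0$. Again $x\in P(f,b)$, and the node given by Lemma 5.3 has degree $M+2=\lceil\lambda b_0\rceil+1$.

Finally, add an edge of cost greater than $\alpha\,c\cdot x$ from $r$ to every other node. As $r\notin B$, the instance becomes feasible, while no set of cost at most $\alpha\tau^*$ uses a new edge. This proves Theorem 1.3.

**Remark:** For $b_0=1$, the gap in (i) persists if the LP also requires $x$, restricted to each $\delta_E(v)$ with $v\in B$, to be a convex combination of edge sets of weight at most $b(v)$. Choose $q$ with $\beta\le1-2/q$, and $M$ such that $1/\omega$ is an integer; then $1/\omega\le M$. Take each heavy edge alone with probability $1/q$, and otherwise take $1/\omega$ light edges uniformly at random. Each outcome has weight $1$, and the marginals are $x$.
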